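\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\BB{\mathbb{B}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Algebraic Clustering of Nonlinear Data\\ by Ascending Filtrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

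\begin{document}
\maketitle

\begin{abstract}
Algebraic subspace clustering separates data that fill a union of linear subspaces by differentiating the polynomials that vanish on them. On curved clusters the same procedure returns only tangent spaces, and general methods for decomposing a variety can take time exponential in the ambient dimension. We show that this cost can be avoided. Consider $n$ distributions on $\RR^D$. Assume that on each of them a polynomial of degree at most $k$ vanishes with probability zero or one, and that for every ordered pair some such polynomial vanishes on the first but not on the second. From $(D+1)^{nk}$ noiseless unlabeled points per cluster, our algorithm almost surely finds all labels and all equations of degree at most $k$ of every cluster. For fixed $n$ and $k$ it uses polynomially many arithmetic operations. The clusters may have any dimensions, may intersect, and need not be smooth, connected or algebraic. In particular, a union of a fixed number of irreducible varieties, each defined by equations of bounded degree, can be decomposed from samples at polynomial cost. The algorithm forces the fitted polynomials to vanish on their own tangent spaces, which then grow until they reach the spans of the clusters. For bounded data we also give a semidefinite version that returns exact labels under adversarial perturbations, given a quantitative separation of the clusters. For fixed $n$ and $k$ it needs polynomially many bits of precision under a power-law small-ball bound. It tolerates inverse polynomial noise when the clusters are images of bounded densities on convex bodies under polynomial maps of fixed degree.
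\end{abstract}

\noindent\textbf{Key words.} Generalized principal component analysis, algebraic subspace clustering, manifold clustering, irreducible decomposition, semidefinite programming

\section{Introduction}

Many clustering problems concern data drawn from several sources, each of which obeys its own polynomial equations. The task is to find the equations and to decide which source produced each point. When the equations are linear and the data fill their solution sets, this is subspace clustering. Point correspondences from several moving bodies, switched polynomial systems and mixtures of polynomial regressions lead to the nonlinear problem.

\subsection{Existing work}

Algebraic Subspace Clustering (ASC) \cite{VMS,MYDF} recovers $n$ subspaces of arbitrary dimensions from the gradients of the vanishing polynomials of degree $n$. For fixed $n$ its cost is polynomial in the ambient dimension $D$. Tsakiris and Vidal \cite{FASC} reorganized it as a descending filtration, in which hyperplanes obtained from gradients at a reference point cut the ambient space down to the subspace through that point. Later work covers affine subspaces \cite{TVaffine}, noisy data under nondegeneracy conditions on their tensor powers \cite{CGKMS}, and smaller degrees for generic arrangements \cite{HHT}.

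Less is known about nonlinear clusters. Unions of hypersurfaces can be decomposed by polynomial factorization \cite{Kaltofen}, and quadratic models arising in motion segmentation were treated in \cite{RYWM}. For general varieties one can fit equations to the sample \cite{OWNB,BKSW} and pass them to symbolic or numerical irreducible decomposition \cite{BKSW,SVW}. A witness set in the numerical method has as many points as the degree of the variety, which is $2^c$ already for $c$ general quadrics. Methods based on local tangent estimates \cite{ALZ} need populated small neighborhoods, and hence a sample exponential in the intrinsic dimension.

One can also embed the data by monomials and look for the linear spans of the embedded clusters \cite{CAL}. Finding a spanning set of one cluster by random sampling \cite{FB} takes time exponential in the dimension of its span. The polynomial time algorithms of \cite{HM,BCPV} need a cluster whose weight exceeds the relative dimension of its span, or a fixed power of it in a smoothed model. This fails for clusters of equal weight that satisfy few equations. The sum-of-squares algorithms of \cite{BK,ABBKS} allow arbitrary dimensions, but assume Gaussian data or low-degree certificates of anti-concentration.

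\subsection{Motivation}

The strength of ASC is that it needs no model for the distribution inside a cluster. It does need every low-degree polynomial that vanishes on a cluster to vanish on its span. Embedded nonlinear data violate this condition, because monomials satisfy quadratic relations among themselves. Some condition is unavoidable, since fitting an arbitrary finite set with two linear regressions is NP-hard \cite{YCS}. The natural candidate is the condition under which exhaustive search works: no proper subspace of the span of a cluster has positive probability. We ask whether this alone permits a polynomial time algorithm for a fixed number of clusters.

\subsection{Paper contributions}

Fix an integer $k\ge1$. For a Borel probability measure $\mu$ on $\RR^D$, let $\cP(\mu)$ be the space of polynomials of degree at most $k$ that vanish $\mu$-almost everywhere. We call $\mu$ \emph{$(k,\eta)$-irreducible} if every other polynomial of degree at most $k$ vanishes with probability at most $\eta$. For $\eta=0$ we say \emph{$k$-irreducible}.

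\begin{definition}[Algebraic clustering problem]\label{def:problem}
Let $\mu_1,\dots,\mu_n$ be $k$-irreducible, with $\cP(\mu_j)\not\subset\cP(\mu_i)$ for all $i\ne j$. Given independent unlabeled points drawn from these distributions, find $n$, the spaces $\cP(\mu_i)$, and the partition of the points according to their source.
\end{definition}

A distribution with a density on an irreducible real variety is $k$-irreducible for every $k$. So is the image of a density on a connected open set under a real analytic map, and so is any measure without atoms on an irreducible algebraic curve. The equations in $\cP(\mu_i)$ need not cut out the support of $\mu_i$. They only have to tell the clusters apart.

Our first contribution is an algorithm that solves this problem with probability one (Theorem \ref{thm:main}). Given $k$ and an upper bound $m\ge n$, it needs at most $(D+1)^{km}$ points per cluster and $(D+1)^{O(km)}$ arithmetic operations per point. To the best of our knowledge, no algorithm polynomial in $D$ was known under these hypotheses, even for $n=2$ and $k=1$. The algorithm builds at each point an \emph{ascending} filtration of subspaces, which approaches the span of the embedded cluster from inside. As a consequence we obtain the irreducible decomposition of a variety whose components are defined in degree $k$ (Corollary \ref{cor:varieties}). For generically translated varieties of dimension at most $D/2$, the cost of clustering is quasi-polynomial when their number and degrees are polynomial in $D$ (Corollary \ref{cor:many}).

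Our second contribution is a version for bounded noisy data and known $n$ (Theorem \ref{thm:noise}). We show that the stopping condition of the filtration has a quantitative form that is convex, so that semidefinite programming can replace the iteration. Under a separation assumption and a power-law small-ball bound, the admissible noise is $\exp(-O(D\log D))$, when the other parameters are fixed and the sample has polynomial size. For images of bounded densities on convex bodies under polynomial maps of fixed degree, it is inverse polynomial (Corollary \ref{cor:noise}).

The Veronese embedding and the use of gradients of products of linear forms come from \cite{VMS}. Filtrations at a reference point, and affinities that pair the gradient at one point with another point, come from \cite{FASC}. The new ingredients are the ascending update, the proof that it cannot stall, and its convex form.

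\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for Euclidean norms. Let $M=\binom{D+k}{k}$, and identify $\RR^M$ isometrically with the symmetric tensors of order $k$ over $\RR^{D+1}$. The Veronese embedding is
\[
\nu(x)=\big((1,x)/\sqrt2\big)^{\otimes k}\in\RR^M .
\]
We identify a polynomial $g$ of degree at most $k$ with the vector $g\in\RR^M$ for which $g(x)=\langle g,\nu(x)\rangle$. The scaling matters only in section \ref{sec:noise}; elsewhere plain monomials can be used.

The space of forms of degree $m$ on $\RR^M$ is $\RR[y]_m$. Its dimension is
\[
R=\binom{M+m-1}{m}\le (D+1)^{km},
\]
and $m,M\le R$. The forms of degree $m$ that vanish on a set $\cA$ make up the space $\cI_{\cA,m}$. Unless stated otherwise,
\[
\cS_i=\cP(\mu_i)^\perp,\qquad d_i=\dim\cS_i,\qquad \cA=\cS_1\cup\dots\cup\cS_n .
\]
Thus $\nu(x)\in\cS_i$ for $\mu_i$-almost every $x$. A density on a real variety is taken with respect to the Hausdorff measure of the dimension of that variety.

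\subsection{Paper organization}

Section \ref{sec:review} recalls polynomial differentiation and shows how it fails on curved data. Section \ref{sec:overview} describes the ascending filtration, and section \ref{sec:theory} proves that it is correct. Section \ref{sec:noise} treats noise. The published results used in the proofs are stated in Appendix \ref{app}.

\section{Review of Polynomial Differentiation}\label{sec:review}

\subsection{Linear clusters}

For a linear space $\cE\subset\RR[y]_m$ and a point $y\in\RR^M$, define the tangent space
\[
\cT_y(\cE)=\{v\in\RR^M:\ \langle\nabla f(y),v\rangle=0\text{ for all }f\in\cE\}.
\]

\begin{definition}[Regular point]
A point $y\in\cS_i$ is \emph{$m$-regular} if there are $g_1,\dots,g_{m-1}\in\RR^M$, none orthogonal to $y$, such that each $\cS_j$ with $j\ne i$ is orthogonal to at least one of them.
\end{definition}

If $m\ge n$, every nonzero point that lies in exactly one $\cS_i$ is $m$-regular. The next lemma is the principle behind ASC \cite{VMS}. We need it also for spaces $\cE$ that are too large.

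\begin{lemma}\label{lem:inside}
Let $y\in\cS_i$ be $m$-regular and let $\cE\supset\cI_{\cA,m}$. Then $\cT_y(\cE)\subset\cS_i$. Equality holds if $\cE=\cI_{\cA,m}$.
\end{lemma}

\begin{proof}
For $b\perp\cS_i$, the form $f=\langle b,\cdot\rangle\prod_a\langle g_a,\cdot\rangle$ vanishes on $\cA$ and so lies in $\cE$. Its gradient at $y$ is $b\prod_a\langle g_a,y\rangle$, and the product is nonzero. Hence $\cT_y(\cE)\perp b$, which proves the inclusion. Conversely, a form that vanishes on $\cS_i$ has zero derivative at $y$ in every direction of $\cS_i$.
\end{proof}

\subsection{The challenge}

It is therefore enough to find $\cI_{\cA,m}$. Interpolation, however, returns all forms that vanish on the embedded data, and there may be many more of these.

\begin{example}\label{ex:circles}
Let the two clusters be the great circles $x_1=0$ and $x_2=0$ of the unit sphere in $\RR^3$. Take $k=1$ and $m=2$, with coordinates $y_0,\dots,y_3$. Then $\cS_i=\{y_i=0\}$, and $\cI_{\cA,2}$ is spanned by $p=y_1y_2$. The quadrics that vanish on the embedded circles are spanned by $p$ and $q=y_1^2+y_2^2+y_3^2-y_0^2$. At $y=(1,0,1,0)$, their gradients give $\{y_1=0,\ y_2=y_0\}$. This represents the tangent line to the first circle, which contains no other point of that circle.
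\end{example}

We have to discard forms such as $q$ without knowing the labels.

\section{Ascending Filtrations -- Overview}\label{sec:overview}

By Lemma \ref{lem:inside}, a tangent space computed from too many forms may be too small, but it lies inside the correct subspace. All of its points can therefore be added to the data. This removes forms, and removing forms enlarges the tangent spaces.

\begin{definition}[Update and stability]
The \emph{update} of $\cE\subset\RR[y]_m$ at $y$ is
\[
U_y(\cE)=\{f\in\cE:\ f\text{ vanishes on }\cT_y(\cE)+\RR y\}.
\]
We say that $\cE$ is \emph{stable} at $y$ if $U_y(\cE)=\cE$.
\end{definition}

Start from $\cE_0=\RR[y]_m$ and update at the embedded data points in turn. If these points are regular, every regular reference point $y\in\cS_i$ acquires an ascending filtration:
\[
\cE_0\supset\cE_1\supset\cdots\supset\cI_{\cA,m},
\qquad
\cT_y(\cE_0)\subset\cT_y(\cE_1)\subset\cdots\subset\cS_i .
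\]

\begin{example}
In Example \ref{ex:circles}, the restrictions of $p$ and $q$ to $\{y_1=0,\ y_2=y_0\}$ are $0$ and $y_3^2$. One update reduces $\Span(p,q)$ to $\Span(p)$, and the tangent space grows to $\cS_1$.
\end{example}

The question is whether the filtration can stall before it reaches $\cS_i$. We will see that stability at $y$ makes $\cT_y(\cE)$ an irreducible component of the zero set of $\cE$. A variety has finitely many components. Unless one of the linear ones contains $\cS_i$, a new point from $\mu_i$ misses all of them, and so it forces another step.

\section{Ascending Filtrations -- Theory}\label{sec:theory}

\subsection{The points at which a filtration stalls}

We write $\cT_\CC$ for the complexification of a real subspace $\cT$.

\begin{lemma}\label{lem:rigid}
Let $x\in\RR^D$, let $\cE$ be stable at $y=\nu(x)$, and put $\cT=\cT_y(\cE)$. Let $Y\subset\CC^D$ be an irreducible variety through $x$ such that $\cE$ vanishes on $\nu(Y)$. Then $\nu(Y)\subset\cT_\CC$.
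\end{lemma}

\begin{proof}
For $f\in\cE$, Euler's identity gives $\langle\nabla f(y),y\rangle=mf(y)=0$, so $y\in\cT$. Let $c=M-\dim\cT$, and choose $f_1,\dots,f_c\in\cE$ with independent gradients at $y$. By the implicit function theorem, their common complex zeros near $y$ form a manifold of dimension $\dim\cT$. By stability this manifold contains a neighborhood of $y$ in $\cT_\CC$. The dimensions agree, so the two sets coincide near $y$.

It follows that $\nu$ maps a Euclidean neighborhood of $x$ in $Y$ into $\cT_\CC$. Such a neighborhood is Zariski dense in the irreducible variety $Y$. Hence $\nu(Y)\subset\cT_\CC$.
\end{proof}

\begin{lemma}\label{lem:progress}
Suppose that $\mu_i$ is $(k,\eta)$-irreducible and that $\cE\subset\RR[y]_m$ does not vanish identically on $\cS_i$. Then
\[
\mu_i\{x:\ \cE\text{ is stable at }\nu(x)\}\le(km)^D\eta .
\]
\end{lemma}

\begin{proof}
Call $x\in\RR^D$ stable if $\cE$ is stable at $\nu(x)$. All stable points lie in
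\[
V=\{x\in\CC^D:\ f(\nu(x))=0\text{ for all }f\in\cE\}.
\]
This variety is defined by polynomials of degree at most $km$. By Proposition \ref{prop:bezout} it has at most $(km)^D$ irreducible components.

Let $Y$ be a component that contains a stable point $x$, and put $\cT=\cT_{\nu(x)}(\cE)$. The space $\cE$ vanishes on $\cT$ but not on $\cS_i$, so $\cS_i\not\subset\cT$. Choose $g\in\cT^\perp$ outside $\cS_i^\perp=\cP(\mu_i)$. By Lemma \ref{lem:rigid}, the polynomial $g$ vanishes on $Y$. Thus $\mu_i(Y\cap\RR^D)\le\eta$. Summing over these components proves the bound.
\end{proof}

The lemma does not require $V$ to be reduced, smooth or equidimensional. Nor are its components ever computed.

\subsection{The algorithm}

\begin{alg}[Ascending filtration]\label{alg:exact}
The input is $x_1,\dots,x_N\in\RR^D$ and positive integers $k,m$.
\begin{enumerate}
\item Set $y_j=\nu(x_j)$ for all $j$, and $\cE_0=\RR[y]_m$.
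\item For $j=1,\dots,N$, set $\cE_j=U_{y_j}(\cE_{j-1})$.
\item Compute $\cT_{y_j}(\cE_N)$ for all $j$, and group the points with equal subspaces. Return the groups and the orthogonal complements of their subspaces.
\end{enumerate}
\end{alg}

We prove correctness under a hypothesis that also allows $m<n$:
\begin{itemize}
\item[$(\mathrm H_m)$] For each $i$ there are $m-1$ polynomials of degree at most $k$, none in $\cP(\mu_i)$, such that each $\cP(\mu_j)$ with $j\neq i$ contains at least one of them.
\end{itemize}
In the setting of Definition \ref{def:problem} this holds for every $m\ge n$. Take one element of $\cP(\mu_j)\setminus\cP(\mu_i)$ for each $j\ne i$, and fill the list with the constant $1$.

\begin{theorem}[Correctness of Algorithm \ref{alg:exact}]\label{thm:main}
Let $\mu_1,\dots,\mu_n$ be $(k,\eta)$-irreducible and satisfy $(\mathrm H_m)$. Fix any sequence of labels $i(1),\dots,i(N)\in[n]$ in which each $i$ occurs at least $\binom{d_i+m-1}{m}$ times; this number is at most $R\le(D+1)^{km}$. Draw $x_j\sim\mu_{i(j)}$ independently.

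With probability at least $1-2N(km)^D\eta$, Algorithm \ref{alg:exact} returns the true partition and the spaces $\cP(\mu_1),\dots,\cP(\mu_n)$, using $O(NR^4)$ arithmetic operations and zero tests. In particular, for $m\ge n$ it solves the problem of Definition \ref{def:problem} with probability one.
\end{theorem}

\begin{proof}
Call step $j$, with label $i=i(j)$, \emph{bad} in either of two cases:
\begin{enumerate}
\item[(a)] $y_j$ is not an $m$-regular point of $\cS_i$;
\item[(b)] $\cE_{j-1}$ does not vanish on $\cS_i$ but is stable at $y_j$.
\end{enumerate}
By $(\mathrm H_m)$, case (a) has probability at most $(m-1)\eta$. The space $\cE_{j-1}$ depends only on the earlier points. Conditioning on them and applying Lemma \ref{lem:progress} shows that case (b) has probability at most $(km)^D\eta$. So with the stated probability no step is bad, which we now assume.

If $\cE_{j-1}\supset\cI_{\cA,m}$, then Lemma \ref{lem:inside} gives
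\begin{equation}\label{eq:safe}
\cT_{y_j}(\cE_{j-1})+\RR y_j\subset\cS_{i(j)},
\end{equation}
and therefore $\cE_j\supset\cI_{\cA,m}$. By induction both statements hold for all $j$.

Fix $i$. Let $\rho_j$ be the dimension of the space of restrictions to $\cS_i$ of the forms in $\cE_j$. The sequence $\rho_j$ is nonincreasing and starts at $\binom{d_i+m-1}{m}$. Suppose that $i(j)=i$ and $\rho_{j-1}>0$. The step is not bad, so $\cE_j\subsetneq\cE_{j-1}$. By \eqref{eq:safe}, every form of $\cE_{j-1}$ that vanishes on $\cS_i$ remains in $\cE_j$. The two restriction maps thus have the same kernel, and $\rho_j<\rho_{j-1}$. By the assumption on the labels, $\rho_N=0$.

This holds for every $i$, so $\cE_N=\cI_{\cA,m}$. Lemma \ref{lem:inside} now gives $\cT_{y_j}(\cE_N)=\cS_{i(j)}$ for all $j$. The $\cS_i$ are distinct by $(\mathrm H_m)$, so the output is correct.

To carry out an update, compute a basis of $\cT_y(\cE)+\RR y$ and substitute the resulting parametrization into the $R$ monomials of degree $m$. Each monomial requires $m$ multiplications by a linear form, at cost $O(RM)$ each. The remaining work is linear algebra on matrices of size at most $R$. An update therefore costs $O(R^4)$. Finally, the products of the lists in $(\mathrm H_m)$ are $n$ independent forms of degree $m-1$, since the $i$th vanishes on every subspace except $\cS_i$. Hence $n\le R$, and the grouping costs $O(NnM^3)=O(NR^4)$.
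\end{proof}

\begin{remark}
The number $\binom{d_i+m-1}{m}$ is the number of generic points of $\cS_i$ needed to determine $\cI_{\cS_i,m}$ by interpolation. So the sample size that suffices for linear ASC also suffices when the points are confined to an arbitrarily thin $k$-irreducible cluster. The exponent $nk$ is also the natural one for fitting equations: on a union of $n$ distinct irreducible hypersurfaces of degree $k$, no nonzero polynomial of degree below $nk$ vanishes.
\end{remark}

\subsection{Unions of varieties}

\begin{corollary}[Irreducible decomposition]\label{cor:varieties}
Let $X_1,\dots,X_n$ be the irreducible components of a real variety in $\RR^D$, and let $m\ge n$. Suppose that each $X_i$ is the zero set of polynomials of degree at most $k$. Draw at least $R$ independent points from a density on each $X_i$, in any fixed order. With probability one, Algorithm \ref{alg:exact} returns the true partition and a system of defining equations for every $X_i$.
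\end{corollary}

\begin{proof}
A proper subvariety of $X_i$ has smaller dimension and hence measure zero. So $\mu_i$ is $k$-irreducible, and $\cP(\mu_i)$ consists of all polynomials of degree at most $k$ that vanish on $X_i$. Its zero set is $X_i$. Since $X_i\not\subset X_j$ for $i\ne j$, we have $\cP(\mu_j)\not\subset\cP(\mu_i)$. Now apply Theorem \ref{thm:main}.
\end{proof}

The geometric degree of the variety, which may be exponential in $D$, does not enter this result. When that degree is moderate, many clusters can be handled with $m=2$.

\begin{corollary}[Many clusters]\label{cor:many}
Let $n\geq2$, and let $Y_1,\dots,Y_n\subset\RR^D$ be irreducible varieties of dimension at most $D/2$ whose complex Zariski closures have degree at most $h$. Put $k=\lceil\log_{3/2}(nh)\rceil$ and assume $k\le D/2$. For almost every $(b_1,\dots,b_n)\in(\RR^D)^n$, any densities on the translates $Y_i+b_i$ satisfy $(\mathrm H_2)$. Hence Algorithm \ref{alg:exact} almost surely clusters them correctly from $(D+1)^{2k}$ points each, with $(D+1)^{O(\log(nh))}$ operations.
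\end{corollary}

\begin{proof}
Let $d=\lfloor D/2\rfloor$. Then
\[
\binom{D+k}{k}\Big/\binom{d+k}{k}=\prod_{j=1}^k\frac{D+j}{d+j}\ge(3/2)^k\ge nh .
\]
Fix $i$ and all $b_j$ with $j\neq i$. By Proposition \ref{prop:chardin}, the other $n-1$ translates impose fewer than $M$ conditions on polynomials of degree at most $k$. So some $g\neq0$ vanishes on all of them. For a fixed $x\in Y_i$, we have $g(x+b_i)\ne0$ for almost every $b_i$. The set of tuples for which $(\mathrm H_2)$ fails is semialgebraic, and by Fubini's theorem it has measure zero. As before, the distributions are $k$-irreducible, so Theorem \ref{thm:main} applies.
\end{proof}

For irreducible varieties, random sampling can be replaced by a deterministic general position condition of the kind used in \cite{FASC}.

\begin{theorem}[Data in general position]\label{thm:det}
Let $X_1,\dots,X_n\subset\RR^D$ be irreducible varieties, and put $\cS_i=\Span\nu(X_i)$. Let $\cX\subset\bigcup_iX_i$ be a finite set that meets every $X_i$ and whose embedded points are $m$-regular. Assume that every polynomial of degree at most $km$ that vanishes on $\cX$ vanishes on $\bigcup_iX_i$. Repeat step 2 of Algorithm \ref{alg:exact} until a whole pass leaves $\cE$ unchanged. This takes at most $R+1$ passes, and then $\cT_{\nu(x)}(\cE)=\cS_i$ for all $i$ and all $x\in\cX\cap X_i$.
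\end{theorem}

\begin{proof}
Each pass except the last lowers $\dim\cE$. As in \eqref{eq:safe}, we have $\cE\supset\cI_{\cA,m}$ throughout. So $\cT_{\nu(x)}(\cE)\subset\cS_i$ for $x\in\cX\cap X_i$. At the end, $\cE$ is stable at every point of $\nu(\cX)$. In particular it vanishes there, and hence on $\nu(X_i)$. The complex Zariski closure of $X_i$ is irreducible. Applying Lemma \ref{lem:rigid} to it gives $\nu(X_i)\subset\cT_{\nu(x)}(\cE)$, which is the reverse inclusion.
\end{proof}

\section{A Semidefinite Version for Noisy Data}\label{sec:noise}

Algorithm \ref{alg:exact} makes a long sequence of rank decisions, and errors could compound along it. We avoid this by imposing stability at all points at once.

In this section $m=n\ge2$ is known, and the $\mu_i$ are supported in the closed unit ball $\BB\subset\RR^D$. The points $x_j\sim\mu_{i(j)}$ are independent, with fixed labels. We observe $\tilde x_j$ with $|\tilde x_j-x_j|\le\sigma$, where the perturbations may depend on the whole sample. Projecting onto $\BB$, we may assume that $\tilde x_j\in\BB$. Put $y_j=\nu(x_j)$ and $\tilde y_j=\nu(\tilde x_j)$. On $\BB$ the map $\nu$ is $k$-Lipschitz and has norm at most $1$.

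\subsection{A convex form of stability}

Let $\Sym^n$ be the space of symmetric tensors in $(\RR^M)^{\otimes n}$. It has dimension $R$ and represents the forms of degree $n$. Let $\Pi$ be the orthogonal projection onto it. We replace the space $\cE$ by an element of
\[
\cK=\{A:\Sym^n\to\Sym^n:\ A\succeq0,\ \tr A\le1\}.
\]
For $A\in\cK$ and $y\in\RR^M$, define a linear map $J_y$ on $\RR^M$ by
\[
J_yv=A^{1/2}\,\Pi\big(v\otimes y^{\otimes(n-1)}\big).
\]
Then $nJ_y$ is the Jacobian of $y\mapsto A^{1/2}y^{\otimes n}$, and $J_yy=A^{1/2}y^{\otimes n}$. We write $J_y\otimes I$ for $J_y$ acting on the first factor of a tensor.

\begin{definition}[Approximate stability]
An operator $A\in\cK$ is \emph{$(C,\varepsilon)$-stable} at $y$ if $|A^{1/2}y^{\otimes n}|^2\le\varepsilon^2$ and
\begin{equation}\label{eq:lmi}
|A^{1/2}t|^2\le C^2|(J_y\otimes I)t|^2+\varepsilon^2|t|^2\qquad\text{for all }t\in\Sym^n .
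\end{equation}
\end{definition}

The matrix $J_y^\top J_y$ is linear in $A$, so these conditions are a linear inequality and a linear matrix inequality in $A$. For $\varepsilon=0$, taking $t=v^{\otimes n}$ with $J_yv=0$ shows that the range of $A$ is stable at $y$ in the earlier sense.

\begin{lemma}\label{lem:transfer}
Let $C\ge1$ and $\omega=nk\sigma$. Let $|y|,|y'|\le1$ and $|y-y'|\le k\sigma$. If $A$ is $(C,\varepsilon)$-stable at $y$, then it is $(2C,2\varepsilon+2C\omega)$-stable at $y'$.
\end{lemma}

\begin{proof}
We have $\|A^{1/2}\|\le1$. Changing one tensor factor at a time gives $|A^{1/2}y'^{\otimes n}|\le\varepsilon+\omega$ and $\|J_y-J_{y'}\|\le\omega$. By \eqref{eq:lmi},
\[
|A^{1/2}t|\le C|(J_{y'}\otimes I)t|+(\varepsilon+C\omega)|t| .
\]
Squaring finishes the proof.
\end{proof}

Let $Q_i$ be the orthogonal projection onto $\cS_i^\perp$. For $0<\Delta\le1$, we call the sample \emph{$\Delta$-separated} if $|Q_iy_j|\ge\Delta$ whenever $i\ne i(j)$. This concerns only the sampled points, so the supports may intersect. The next lemma provides an operator in the role of $\cI_{\cA,n}$.

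\begin{lemma}\label{lem:witness}
If the sample is $\Delta$-separated, then $A_*=M^{-n}\Pi(Q_1\otimes\dots\otimes Q_n)\Pi$ lies in $\cK$ and is $(n\Delta^{1-n},0)$-stable at every $y_j$. For this operator, $|J_{y_j}y_l|\ge\Delta^n/(nM^{n/2})$ whenever $i(j)\ne i(l)$.
\end{lemma}

\begin{proof}
The trace of $Q_1\otimes\dots\otimes Q_n$ is at most $M^n$, so $A_*\in\cK$. Let $y=y_j$ and $i=i(j)$. Since $Q_iy=0$, we have $A_*^{1/2}y^{\otimes n}=0$. The tensor $\Pi(v\otimes y^{\otimes(n-1)})$ is an average of $n$ terms. Only the term with $v$ in position $i$ survives $Q_1\otimes\dots\otimes Q_n$. Hence
\begin{equation}\label{eq:witness}
J_y^\top J_y=\frac{1}{n^2M^n}\Big(\prod_{a\ne i}|Q_ay|^2\Big)Q_i\ \succeq\ \frac{\Delta^{2n-2}}{n^2M^n}\,Q_i .
\end{equation}
For a symmetric tensor $t$,
\[
|A_*^{1/2}t|^2=M^{-n}|(Q_1\otimes\dots\otimes Q_n)t|^2\le M^{-n}|(Q_i\otimes I)t|^2 .
\]
Together with \eqref{eq:witness} this gives \eqref{eq:lmi}. The last claim follows from \eqref{eq:witness} and $|Q_iy_l|\ge\Delta$.
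\end{proof}

\subsection{From stability to linear equations}

The following is a quantitative form of Lemma \ref{lem:rigid}. Near a stable point, approximate zeros of the fitted forms are approximate zeros of their linear parts. No lower bound on the singular values of $J_y$ is needed.

\begin{lemma}\label{lem:local}
Let $C\ge1$ and $r=1/(2^{n+1}C)$. Let $A$ be $(C,\varepsilon)$-stable at $y$, where $|y|\le1$. If $|y'-y|\le r$ and $|A^{1/2}y'^{\otimes n}|\le\varepsilon$, then $|J_yy'|\le3\varepsilon$.
\end{lemma}

\begin{proof}
Write $v=y'-y$ and $J=J_y$, so that $|Jy|\le\varepsilon$. By the binomial formula,
\begin{equation}\label{eq:taylor}
A^{1/2}y'^{\otimes n}=A^{1/2}y^{\otimes n}+nJv+A^{1/2}t,
\qquad
t=\sum_{a=2}^n\binom na\Pi\big(v^{\otimes a}\otimes y^{\otimes(n-a)}\big).
\end{equation}
The tensor $\Pi(v^{\otimes a}\otimes y^{\otimes(n-a)})$ is an average of products whose first factor is $v$ or $y$. Since $a\geq2$, each of these products also has $v$ among its other factors. Its image under $J\otimes I$ therefore has norm at most $r(|Jv|+\varepsilon)$. Summing over $a$ gives
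\[
|(J\otimes I)t|\le2^nr(|Jv|+\varepsilon)=\frac{|Jv|+\varepsilon}{2C},
\qquad |t|\le2^nr\le\frac12 .
\]
Now \eqref{eq:lmi} yields $|A^{1/2}t|\le|Jv|/2+\varepsilon$. By \eqref{eq:taylor}, $n|Jv|\le3\varepsilon+|Jv|/2$. As $n\ge2$, we get $|Jv|\le2\varepsilon$ and hence $|Jy'|\le3\varepsilon$.
\end{proof}

In high dimension we cannot expect two sample points within distance $r$ of each other. We will instead apply Lemma \ref{lem:local} at points that were never sampled, which the next lemma makes possible.

\begin{lemma}\label{lem:generalize}
There is an absolute constant $c_0\geq1$ with the following property. Fix $C$, $\varepsilon$ and $\delta\in(0,1)$, and suppose that each label occurs at least
\[
N_0=c_0\big(R^2\log R+\log(n/\delta)\big)
\]
times. With probability at least $1-\delta$, every $A\in\cK$ that is $(C,\varepsilon)$-stable at all $y_j$ satisfies $\mu_i(\Phi_A)\ge1/2$ for all $i$, where
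\[
\Phi_A=\{x\in\BB:\ A\text{ is }(C,\varepsilon)\text{-stable at }\nu(x)\}.
\]
\end{lemma}

\begin{proof}
A symmetric $R\times R$ matrix is positive semidefinite exactly when, for each $a\le R$, the sum of its principal minors of order $a$ is nonnegative. Stability is thus a conjunction of $R+1$ polynomial inequalities of degree at most $2nR$ in $(A,y)$, and $A$ has at most $R^2$ parameters. By Proposition \ref{prop:vc}, the sets $\Phi_A$, and also their complements, form a class of VC dimension $O(R^2\log R)$. Apply the second part of that proposition to the complements, once for each $\mu_i$, with failure probability $\delta/n$.
\end{proof}

It remains to pass from a small piece of a cluster to the whole cluster. This is the role of the following quantitative form of irreducibility. We write $\|g\|_\mu$ for the norm in $L^2(\mu)$.

\begin{definition}[Local spanning]
Let $0<r,\kappa\le1$. A distribution $\mu$ on $\BB$ is \emph{$(r,\kappa)$-spanning} if every Borel set $\Phi\subset\BB$ with $\mu(\Phi)\ge1/2$ has a nonempty subset $\Phi'$ such that $\nu(\Phi')$ has diameter at most $r$ and
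\[
\sup_{x\in\Phi'}|g(x)|\ge\kappa\|g\|_\mu
\qquad\text{for all $g$ of degree at most $k$.}
\]
\end{definition}

\subsection{The algorithm}

Given $\Delta$ and $\sigma>0$, set
\begin{equation}\label{eq:params}
C=4n\Delta^{1-n},\qquad \omega=nk\sigma,\qquad \varepsilon=2C\omega,\qquad
r=\frac1{2^{n+1}C},\qquad \tau=\frac{\Delta^n}{nM^{n/2}} .
\end{equation}

\begin{alg}[Semidefinite version]\label{alg:sdp}
The input is $\tilde x_1,\dots,\tilde x_N$ and $k,n,\Delta,\sigma$.
\begin{enumerate}
\item Let $\mathcal F$ be the set of $A\in\cK$ that are $(C/2,\varepsilon/4)$-stable at every $\tilde y_j$.
\item For each pair $j,l$, compute $a_{jl}=\max_{A\in\mathcal F}|J_{\tilde y_j}\tilde y_l|^2$ to within $\tau^2/8$.
\item Put $j$ and $l$ in the same group if the computed value is at most $\tau^2/4$.
\end{enumerate}
\end{alg}

\begin{theorem}[Correctness of Algorithm \ref{alg:sdp}]\label{thm:noise}
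With the parameters \eqref{eq:params}, suppose that every $\mu_i$ is $(r,\kappa)$-spanning and that each label occurs at least $N_0$ times. Put $\Lambda=\sqrt{NM/\delta}$ and assume that
\begin{equation}\label{eq:noise}
0<\sigma\le\frac{\kappa\tau}{40\,nk\,C^2\Lambda}.
\end{equation}
With probability at least $1-2\delta$ the following holds: if the sample is $\Delta$-separated, then Algorithm \ref{alg:sdp} returns the true partition for all perturbations of size at most $\sigma$. For rational input, the running time is polynomial in $N$, $R$, $\log(1/\sigma)$ and the input length.
\end{theorem}

\begin{proof}
Let $\Sigma_i=\int\nu(x)\nu(x)^\top d\mu_i$. Its range is $\cS_i$, and $\nu(x)^\top\Sigma_i^+\nu(x)$ has mean $d_i\le M$ under $\mu_i$. By Markov's inequality, with probability at least $1-\delta$ this quantity is at most $\Lambda^2$ at every sample point. The Cauchy--Schwarz inequality then gives
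\begin{equation}\label{eq:leverage}
|g(x_j)|\le\Lambda\|g\|_{\mu_{i(j)}}\qquad\text{for all $j$ and all $g\in\RR^M$.}
\end{equation}
Assume \eqref{eq:leverage}, the conclusion of Lemma \ref{lem:generalize}, and $\Delta$-separation. None of these depends on the perturbations.

\emph{Different clusters.} By Lemma \ref{lem:witness}, $A_*$ is $(C/4,0)$-stable at every $y_j$. Lemma \ref{lem:transfer} shows that $A_*\in\mathcal F$. For any $A\in\cK$, replacing $y_j,y_l$ by $\tilde y_j,\tilde y_l$ changes $J_{y_j}y_l$ by at most $\omega$. Moreover, $\omega\le\tau/4$ by \eqref{eq:noise}. Hence $a_{jl}\ge9\tau^2/16$ whenever $i(j)\ne i(l)$.

\emph{The same cluster.} Let $A\in\mathcal F$ and fix $i$. By Lemma \ref{lem:transfer}, $A$ is $(C,\varepsilon)$-stable at every $y_j$, so $\mu_i(\Phi_A)\ge1/2$. Take $\Phi'\subset\Phi_A$ as in the definition of local spanning, and choose $y\in\nu(\Phi')$. Lemma \ref{lem:local} gives $|J_y\nu(x)|\le3\varepsilon$ for all $x\in\Phi'$. For every unit vector $u$, the polynomial $g=J_y^\top u$ therefore satisfies $\|g\|_{\mu_i}\le3\varepsilon/\kappa$. By \eqref{eq:leverage},
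\[
|J_yy_j|\le3\varepsilon\Lambda/\kappa\qquad\text{whenever }i(j)=i .
\]
Let $i(j)=i(l)=i$ and $t=\Pi(y_l\otimes y_j^{\otimes(n-1)})$. This tensor is an average of products whose first factor is $y_j$ or $y_l$. Thus $|t|\le1$ and $|(J_y\otimes I)t|\le3\varepsilon\Lambda/\kappa$. Stability at $y$ gives
\[
|J_{y_j}y_l|=|A^{1/2}t|\le3C\varepsilon\Lambda/\kappa+\varepsilon .
\]
Passing to the perturbed points adds at most $\omega\le\varepsilon$. So
\[
|J_{\tilde y_j}\tilde y_l|\le5C\varepsilon\Lambda/\kappa=10C^2\omega\Lambda/\kappa\le\tau/4 .
\]
Hence $a_{jl}\le\tau^2/16$. With an error of at most $\tau^2/8$, step 3 distinguishes the two cases.

\emph{Running time.} The objective is linear in $A$. The set $\mathcal F$ is defined by $O(N)$ linear matrix inequalities of size at most $R$. It lies in the unit Frobenius ball and contains every $A$ with $0\preceq A\preceq\varepsilon^2I/(16R)$. The ellipsoid method \cite{GLS} therefore solves each of the $N^2$ programs within the stated time.
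\end{proof}

\subsection{The admissible noise level}

We verify local spanning in two models. In both, $B\ge1$.
\begin{itemize}
\item[(S)] \emph{Small-ball bound.} For some $\theta\in(0,1]$, every polynomial $g\notin\cP(\mu)$ of degree at most $k$ satisfies $\mu\{|g(x)|\le t\|g\|_\mu\}\le Bt^\theta$ for all $t>0$.
\item[(P)] \emph{Polynomial image.} The measure $\mu$ is the law of $\varphi(z)$. Here $z$ has density at most $B/\vol(\Omega)$ on a convex body $\Omega\subset\RR^d$, and $\varphi:\Omega\to\BB$ is a polynomial map of degree at most $q$, where $q\ge1$.
\end{itemize}
Neither model imposes a lower bound on the nonzero eigenvalues of the covariance.

\begin{lemma}\label{lem:models}
Let $0<r\le1$.
\begin{enumerate}
\item[(a)] Under \textup{(S)}, $\mu$ is $(r,\kappa)$-spanning with $\kappa=\big((r/5k)^D/(2B)\big)^{1/\theta}$.
\item[(b)] Under \textup{(P)}, put $s=qk$. Then \textup{(S)} holds with $\theta=1/s$ and constant $4dB$, and $\mu$ is $(r,\kappa)$-spanning with $\kappa=\big(r/(256s^2d^2B^2)\big)^s$.
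\end{enumerate}
\end{lemma}

\begin{proof}
(a) Partition $\BB$ into at most $(5k/r)^D$ Borel sets of diameter at most $r/k$. One of them meets $\Phi$ in a set $\Phi'$ of measure at least $(r/5k)^D/2=B\kappa^\theta$. If $\|g\|_\mu>0$ and $|g(x)|\le t\|g\|_\mu$ on $\Phi'$, then (S) forces $t\ge\kappa$.

(b) Let $P=g\circ\varphi$, which has degree at most $s$. We have $\|g\|_\mu\le\sup_\Omega|P|$. If $P\ne0$, Proposition \ref{prop:remez} shows that $\{|P|\le t\sup_\Omega|P|\}$ has relative volume at most $4dt^{1/s}$ in $\Omega$. This proves (S).

For local spanning, let $E=\varphi^{-1}(\Phi)$. Its relative volume in $\Omega$ is at least $1/(2B)$. Put $\lambda=r/(4s^2dB)$. Let $w,w'$ be independent and uniform on $\Omega$, and let $z=(1-\lambda)w+\lambda w'$. Given $w'$, the point $z$ is uniform on a subset of $\Omega$ of relative volume $(1-\lambda)^d\ge1-d\lambda$. Hence
\[
\Pr(z\in E)\ge\frac1{2B}-d\lambda\ge\frac1{4B}.
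\]
Conditioning on $w$ instead, we find a $w$ for which $E$ has relative volume at least $1/(4B)$ in $\Omega_w=(1-\lambda)w+\lambda\Omega$. Set $\Phi'=\varphi(E\cap\Omega_w)$.

Apply Proposition \ref{prop:remez} first on each segment from $w$ to a point of $\Omega$, and then on $\Omega_w$. This gives
\[
\|g\|_\mu\le\sup_\Omega|P|\le(4/\lambda)^s\sup_{\Omega_w}|P|
\le(64dB/\lambda)^s\sup_{x\in\Phi'}|g(x)| ,
\]
which is the required inequality. Finally, the map $u\mapsto\nu(\varphi(w+u(w'-w)))$ has degree at most $s$ and norm at most $1$ on $[0,1]$. By the Markov brothers' inequality it is $2s^2$-Lipschitz there. So $\nu(\Phi')$ has diameter at most $4s^2\lambda\le r$.
\end{proof}

For $0<\gamma\le1$, call the clusters \emph{$\gamma$-distinguishable} if for all $i\ne j$ there is a unit vector $g\in\cP(\mu_j)\subset\RR^M$ with $\|g\|_{\mu_i}\ge\gamma$. This quantifies the second hypothesis of Definition \ref{def:problem}.

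\begin{corollary}[Noise tolerance]\label{cor:noise}
There is an absolute constant $c$ with the following property. Let the clusters be $\gamma$-distinguishable, and let each label occur at least $N_0$ times. Assume that either
\begin{enumerate}
\item[(a)] all $\mu_i$ satisfy \textup{(S)}, and $0<\sigma\le\big(\gamma\delta/(BN)\big)^{cnD/\theta^2}$; or
\item[(b)] all $\mu_i$ satisfy \textup{(P)}, and $0<\sigma\le\big(\gamma\delta/(dBN)\big)^{cnq^2k^2}$.
\end{enumerate}
Run Algorithm \ref{alg:sdp} with $\Delta=\gamma(\delta/(BnN))^{1/\theta}$ in case \textup{(a)}, and with $\Delta=\gamma(\delta/(4dBnN))^{qk}$ in case \textup{(b)}. With probability at least $1-3\delta$, it returns the true partition for all perturbations of size at most $\sigma$.
\end{corollary}

\begin{proof}
For a unit vector $g\in\cP(\mu_i)$ we have $|Q_i\nu(x)|\ge|g(x)|$. Apply the small-ball bound to the distinguishing polynomials, using Lemma \ref{lem:models}(b) in case (b). A union bound over at most $nN$ pairs shows that the sample is $\Delta$-separated with probability at least $1-\delta$.

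It remains to check \eqref{eq:noise}. Note that $n,k,M\le R\le N$. In case (a), put $L=\log(BN/(\gamma\delta))$. Then $\log(1/\Delta)=O(L/\theta)$. So $\log C$, $\log(1/r)$, $\log(1/\tau)$ and $\log\Lambda$ are all $O(nL/\theta)$. Lemma \ref{lem:models}(a) gives $\log(1/\kappa)=O(nDL/\theta^2)$.

In case (b), put $L=\log(dBN/(\gamma\delta))$. The same four quantities are $O(nqkL)$, and Lemma \ref{lem:models}(b) gives $\log(1/\kappa)=O(nq^2k^2L)$. In both cases \eqref{eq:noise} holds if $c$ is large enough, and Theorem \ref{thm:noise} applies.
\end{proof}

\section{Conclusions and Future Research}

Algebraic clustering does not depend on the clusters being linear. A fixed number of $k$-irreducible distributions that are distinguished by equations of fixed degree $k$ can be separated with polynomially many samples and arithmetic operations. The mechanism is an ascending filtration, which can stall only on finitely many subspaces. Its convex form gives exact labels under noise, subject to the quantitative hypotheses of section \ref{sec:noise}.

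The results have limits. In general the cost is exponential in $nk$. Theorem \ref{thm:main} counts arithmetic operations on exact data and does not bound bit lengths. Our exponents for the admissible noise are large, and we report no experiments. We also do not treat outliers, missing entries, or pairs of clusters with $\cP(\mu_j)\subset\cP(\mu_i)$. A natural next question is whether the exponential dependence on $D$ in Corollary \ref{cor:noise}(a) is necessary for polynomial time algorithms.

\appendix
\section{Results Used in the Proofs}\label{app}

\begin{proposition}[B\'ezout inequality \cite{Heintz}]\label{prop:bezout}
The common zero set in $\CC^D$ of any family of polynomials of degree at most $s$, where $s\ge1$, has at most $s^D$ irreducible components.
\end{proposition}

\begin{proposition}[\cite{Chardin}]\label{prop:chardin}
Let $Y\subset\CC^D$ be an irreducible variety of dimension $d$ and degree $h$. The restrictions to $Y$ of the polynomials of degree at most $k$ form a space of dimension at most $h\binom{d+k}{d}$.
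\end{proposition}

\begin{proposition}[\cite{GJ,BEHW}]\label{prop:vc}
Let a family of sets with $p$ real parameters be defined by a fixed Boolean combination of $l$ polynomial inequalities, of degree at most $s$ in the parameters and the point. Then its VC dimension $V$ is $O(p\log(2ls))$. Moreover, for any distribution, $O(V+\log(2/\delta))$ independent points meet every member of the family of measure greater than $1/2$, with probability at least $1-\delta$.
\end{proposition}

\begin{proposition}[Remez inequality \cite{BG}]\label{prop:remez}
Let $\Omega\subset\RR^d$ be a convex body, and let $E\subset\Omega$ be measurable with relative volume $\lambda>0$. Every real polynomial $P$ of degree at most $s$ satisfies $\sup_\Omega|P|\le(4d/\lambda)^s\sup_E|P|$.
\end{proposition}

\end{document}
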